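\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\theoremstyle{definition}\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathcal{E}}
\allowdisplaybreaks[4]

\title{Small-time local null controllability\\ of semilinear collocated heat-heat cascades}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study a cascade of two one-dimensional semilinear heat equations in which a Neumann control and the boundary coupling act at the same endpoint. For resonant reaction coefficients the linearized cascade has uncontrollable modes, and it has infinitely many when the coefficients are equal. We give a necessary and sufficient condition for small-time local null controllability at resonance. The nonlinearities are smooth and vanish to finite order or identically, and the controls are small in $W_0^{m,\rho}$ with $2m+1>2/\rho$. The condition involves the parities of the two orders of vanishing, one sign, and one inequality between these orders and $(m,\rho)$. When it holds, we also find the exact exponent of the control cost for small data and short time. For instance, a Fisher--KPP equation driven at resonance by an Allen--Cahn equation is small-time locally null controllable with controls small in $L^\rho$, $2<\rho<\infty$, at cost $\delta^{2/(7\rho)+o(1)}$ for data of size $\delta$, but not with controls small in $L^\infty$.
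\end{abstract}

\section{Introduction}

In a cascade of partial differential equations, the control reaches the second equation only through the first, and controllability may fail although each equation is controllable on its own. Linear parabolic systems of this kind are surveyed in \cite{survey}. Null controllability with Robin boundary conditions is treated in \cite{BB}, and the null-controllable data of internally coupled heat cascades are studied in \cite{LPT2}. Stabilizing feedbacks for heat equations coupled at the boundary are constructed in \cite{LPT,TWK}.
\\[2mm]
We consider, for $t>0$ and $x\in(0,1)$, the semilinear cascade
\begin{subequations}\label{sys}
\begin{align}
&\partial_t y=\partial_{xx}y+ay+f(y), && \partial_t z=\partial_{xx}z+bz+g(z),\\
&\partial_x y(t,0)=s\,z(t,0), && \partial_x z(t,0)=u(t),\\
&y(t,1)=0, && \partial_x z(t,1)=0,
\end{align}
\end{subequations}
with initial state $X^0=(y_0,z_0)\in L^\infty(0,1)^2$. Here $a,b,s\in\R$, $s\ne0$, and $f,g\in C^\infty(\R)$ satisfy
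\[
f(r)=c_f r^p+O(r^{p+1}),\qquad g(r)=c_g r^q+O(r^{q+1}),\qquad c_f,c_g\neq0,
\]
for integers $p,q\ge2$. We also allow $p=\infty$, which means $f\equiv0$, and likewise $q=\infty$.

For $f=g=0$, this is the collocated cascade analyzed by Lhachemi, Prieur and Tr\'elat. They found \cite[Section~3.3]{LPT} that some mode is uncontrollable exactly when $4(b-a)=((2k+1)^2-(2n+1)^2)\pi^2$ for some $n,k\in\N$. The values of $k(k+1)-n(n+1)$ are the even integers, so this condition reads
\begin{equation}\label{res}
b-a\in2\pi^2\mathbb{Z}.
\end{equation}
We then call the cascade \emph{resonant}. For $a=b$ a whole branch of the spectrum is lost, and for $a=b\ge\pi^2/4$ the linear cascade is not even stabilizable. Since $a$ and $b$ typically come from linearizing reaction laws, it is natural to ask whether this loss survives when the nonlinear terms are kept.
\\[2mm]
The answer depends on how the control is measured. Fix $m\in\N=\{0,1,\dots\}$ and $\rho\in[1,\infty]$ such that
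\begin{equation}\label{alpha}
\alpha=2m+1-2/\rho>0 .
\end{equation}
This only excludes $m=0$ with $\rho\le2$, for which the state may be unbounded. Let $U_T=W_0^{m,\rho}(0,T)$ be the space of functions in $W^{m,\rho}(\R)$ supported in $[0,T]$, with norm $\|u\|$. Define the cost
\[
\mathcal{C}_T(\delta)=\sup_{\|X^0\|_\infty\le\delta}\ \inf\big\{\|u\| \mid u\in U_T \text{ steers } X^0 \text{ to } 0 \text{ at time } T\big\}\in[0,\infty].
\]
We call \eqref{sys} \emph{small-time locally null controllable} (STLNC) if $\mathcal{C}_T(\delta)\to0$ as $\delta\to0$ for every $T>0$. The next statement summarizes Theorems~\ref{thm:pos} and~\ref{thm:neg}.

\begin{theorem}\label{thm:main}
Let $f,g$ be as above and assume \eqref{alpha}. A nonresonant cascade is STLNC. A resonant cascade is STLNC if and only if one of the following conditions holds:
\begin{itemize}
\item[\rm(C1)] $\min(p,q)$ is an odd integer;
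\item[\rm(C2)] $p$ is even, $p<q<\infty$, $\alpha(q-p)<p-1$, and either $q$ is odd or $s\,c_fc_g<0$.
\end{itemize}
For a resonant cascade satisfying one of them, and for $T$ small enough, $\mathcal{C}_T(\delta)=\delta^{\theta_*+o(1)}$ as $\delta\to0$. Here $\theta_*=1/\min(p,q)$ under {\rm(C1)}, while under {\rm(C2)}
\begin{equation}\label{theta}
\theta_*=\max\left\{\frac{p-1-\alpha(q-p)}{pq+3q-4p},\ \frac{p-1-(2m+1)(q-p)}{pq+q-2p}\right\}.
\end{equation}
\end{theorem}

The threshold in (C2) comes from a boundary layer. An oscillation of $z(t,0)$ of amplitude $A$ and duration $\ell^2$ penetrates to depth $\ell$ and requires a control of norm $A\ell^{-\alpha}$. If it has no low frequencies, it leaves almost nothing behind at the linear level. The terms $f$ and $g$, however, leave boundary impulses of sizes $A^p\ell^{p+3}$ and $A^q\ell^4$. With a small control, the second can dominate precisely when $\alpha(q-p)<p-1$. We show that trains of such pulses replace the missing second control, and that no other control does essentially better.
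\\[2mm]
For ordinary differential equations, competitions between nonlinear terms go back to Sussmann \cite{Sus} and Kawski \cite{Kaw}. Their dependence on the control norm, through interpolation inequalities, is analyzed in \cite{BM1}. For dispersive equations, one lost direction is recovered by a cubic term in \cite{CC}, and in spite of a quadratic drift in \cite{Bou}. Marbach \cite{Mar} found a quadratic obstruction, measured by a fractional Sobolev norm, for a Burgers equation. Parabolic cascades with odd power couplings are null controlled in \cite{CGR,CG,LT} by distributed controls, which are functions of both $t$ and $x$.

The closest work is that of Beauchard and Marbach \cite{BM2} on scalar-input heat equations. They recover infinitely many lost directions for a nonlinearity built for this purpose, with controls in a negative Sobolev space. They also prove quadratic obstructions, for which they leave the optimal control norm open. The cascade \eqref{sys} lies outside their class, and its resonant cost exponent is at most $1/3$ whereas theirs is $1/2$. On the other hand, Theorem~\ref{thm:main} recovers infinitely many directions with ordinary reaction terms and controls of any prescribed finite regularity. It also gives the exact range of norms for each obstruction, endpoint included, and the optimal cost exponent. Two further ideas are borrowed: the creation of new directions by fast oscillations \cite{AS}, and an iteration on shrinking time intervals \cite{LR}, used in superlinear form as in \cite{ACU}.
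\\[2mm]
Section~\ref{sec:red} rewrites the cascade as two equations sharing one boundary datum. Section~\ref{sec:pulse} constructs the pulse trains, and Section~\ref{sec:pos} uses them to prove null controllability. The obstructions and the lower bounds on the cost are established in Section~\ref{sec:neg}. Section~\ref{sec:conc} lists what remains open.

\section{Spectral reduction}\label{sec:red}

\subsection{Functional setting}

Replacing $y$ by $-y/s$ changes $s$ into $-1$ and $c_f$ into $(-s)^{p-1}c_f$. This preserves (C1) and (C2), so we assume from now on that $s=-1$. We write
\[
X=(X_1,X_2)=(y,z),\quad (a_1,a_2)=(a,b),\quad (F_1,F_2)=(f,g),\quad (p_1,p_2)=(p,q),\quad (c_1,c_2)=(c_f,c_g).
\]
The sign condition in (C2) becomes $c_1c_2>0$. As $\mathcal C_T$ is nonincreasing in $T$, we only consider $T<1$. Constants $C$ may depend on the system, on $(m,\rho)$ and on exponents fixed along the way. Any dependence on $T$ is displayed.

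Let $S_0,S_1,S_2$ be the heat semigroups on $(0,1)$ with Neumann--Neumann, Neumann--Dirichlet and Dirichlet--Neumann conditions. They are positive contractions of $L^\infty$. For $0<t\le1$, their kernels and their norms from $L^\infty$ to $C^1[0,1]$ are bounded by $Ct^{-1/2}$. Moreover, $S_1$ is contractive on $L^1$, and $S_2$ is contractive on $L^1(\sin(\pi x/2)\dd x)$. By interpolation,
\begin{equation}\label{weighted}
S_i(t)\ \text{ is uniformly bounded on }\ L^r(x^{i-1}\dd x),\qquad i=1,2,\quad 1\le r\le\infty .
\end{equation}
We set $|v|_i=\int_0^1x^{i-1}|v|\dd x$.

By a solution we mean a bounded mild solution, and such solutions are unique. By \eqref{alpha}, $U_T$ embeds in $L^r$ for some $r>2$. The kernel bounds and the contraction principle then show that, for small data, the solution of \eqref{sys} exists on $[0,1]$ and satisfies
\begin{equation}\label{apriori}
\|X\|_\infty\le C(\|X^0\|_\infty+\|u\|).
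\end{equation}

\subsection{Dirichlet representation and dynamics of the modes}

Because the control and the coupling are collocated, the trace $d(t)=z(t,0)$ can serve as the input. The two equations then decouple:
\begin{equation}\label{dir}
\begin{gathered}
\partial_tX_i=\partial_{xx}X_i+a_iX_i+F_i(X_i),\qquad i=1,2,\\
-\partial_xX_1(t,0)=X_2(t,0)=d(t),\qquad X_1(t,1)=\partial_xX_2(t,1)=0 .
\end{gathered}
\end{equation}
For small bounded data, \eqref{dir} has a solution on $[0,1]$, with $\|X\|_\infty\le C(\|X^0\|_\infty+\|d\|_\infty)$. For $n\in\N$, put
\[
\omega_n=(n+\tfrac12)\pi,\qquad \lambda_{i,n}=a_i-\omega_n^2,\qquad e_{1,n}(x)=\cos(\omega_nx),\qquad e_{2,n}(x)=\frac{\sin(\omega_nx)}{\omega_n}.
\]
With the inner product of $L^2(0,1)$, Green's formula gives
\begin{equation}\label{modes}
\frac{\mathrm d}{\mathrm dt}\langle X_i,e_{i,n}\rangle=\lambda_{i,n}\langle X_i,e_{i,n}\rangle+d+\langle F_i(X_i),e_{i,n}\rangle .
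\end{equation}
Resonance means that $\lambda_{1,n_1}=\lambda_{2,n_2}$ for some $n_1,n_2$. We shall use the bounds
\begin{equation}\label{eig}
|e_{i,n}(x)|\le x^{i-1},\qquad |e_{i,n}(x)-x^{i-1}|\le\omega_nx^i,
\end{equation}
and the following consequence of the eigenfunction expansion:
\begin{equation}\label{smooth}
\|S_i(t)v\|_\infty\le2\sum_n\omega_ne^{-\omega_n^2t}|\langle v,e_{i,n}\rangle|\le Ct^{-1}|v|_i .
\end{equation}

\begin{lemma}\label{lem:lin}
There is $K>0$ such that, for all small $\tau>0$ and all $X^0$, there are smooth functions $d_1,d_2$ supported in $[\tau/8,3\tau/8]$ with $\|d_i\|_{C^{m+1}}\le\frac12e^{K/\tau}\|X^0\|_\infty$ and
\begin{equation}\label{moment}
\langle X_i^0,e_{i,n}\rangle+\int e^{-\lambda_{i,n}t}d_i(t)\dd t=0,\qquad i=1,2,\quad n\in\N .
\end{equation}
In the nonresonant case one can take $d_1=d_2$.
\end{lemma}

\begin{proof}
We use \cite[Theorem~1.5]{BBGO} in the following form. Let $0<\Lambda_1<\Lambda_2<\cdots$ satisfy $\inf_j(\Lambda_{j+1}-\Lambda_j)>0$. Assume, for some $c,c'>0$, that $|\Lambda_j-\Lambda_k|\ge c|j^2-k^2|$ for $|j-k|$ large and that $\#\{j\mid\Lambda_j\le r\}=c'\sqrt r+O(1)$. Then for small $\tau$ there are $\psi_j\in L^2(-\tau/16,\tau/16)$ with
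\[
\int e^{\Lambda_kt}\psi_j(t)\dd t=\delta_{jk},\qquad \|\psi_j\|_{L^2}\le Ce^{C\sqrt{\Lambda_j}+C/\tau}.
\]
They may be taken real. Let $\chi_\tau$ be a smooth probability density supported in $[3\tau/16,5\tau/16]$, obtained by dilating a fixed one. For a bounded sequence $(x_j)$, the function
\[
d=\sum_jx_j\,\frac{\psi_j*\chi_\tau}{\int e^{\Lambda_jt}\chi_\tau\dd t}
\]
satisfies $\int e^{\Lambda_jt}d\dd t=x_j$ for all $j$. The denominators are at least $e^{3\Lambda_j\tau/16}$. Hence $d$ is smooth and $\|d\|_{C^{m+1}}\le e^{C/\tau}\sup_j|x_j|$.

Adding a constant to all exponents only multiplies $d$ by an exponential. After such a shift, the hypotheses hold for each sequence $(-\lambda_{i,n})_n$. In the nonresonant case they also hold for the ordered union of the two sequences. Indeed, its terms are distinct, its gaps are eventually at least $|a-b|>0$, and $\Lambda_j=\pi^2j^2/4+O(j)$.
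\end{proof}

\subsection{Regularity of the control}

For $j=0,1$, let $\E^j$ be the space of functions in $W^{m,\rho}((-\infty,1);C^j[0,1])$ that vanish for $t<0$, and let $\E=\E^0\cap L^\infty$. The space $\E$ is a Banach algebra. Since $g$ is smooth and $g'(0)=0$, the map $\zeta\mapsto g(\zeta)$ has Lipschitz constant $O(R)$ on the ball of radius $R\le1$ of $\E$. Convolution commutes with time derivatives, so for each $c\in\R$
\begin{equation}\label{duh}
G\mapsto\int_0^te^{c\sigma}S_i(\sigma)G(t-\sigma)\dd\sigma\quad\text{is bounded from $\E$ to $\E\cap\E^1$.}
\end{equation}
We measure Dirichlet data by
\[
\|d\|_*=\|d\|_\infty+\|d\|_{W^{m,\rho}}+\int_0^1\|d-d(\cdot-\sigma)\|_{W^{m,\rho}}\,\sigma^{-3/2}\dd\sigma .
\]
Splitting the integral at $\sigma=\ell^2$ gives
\begin{equation}\label{split}
\|d\|_*\le\|d\|_\infty+C\ell^{-1}\|d\|_{W^{m,\rho}}+C\ell\|d\|_{W^{m+1,\rho}},\qquad 0<\ell\le1 .
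\end{equation}

\begin{lemma}\label{lem:reg}
\begin{enumerate}
\item If $z_0=0$ and $u\in U_T$ is small, then $\|z\|_\E\le C\|u\|$.
\item Let $\bar z$ be the $z$-component of the solution of \eqref{sys} with $u=0$. Let $\chi_T$ be smooth, equal to $1$ for $t\le T/4$ and to $0$ for $t\ge T/2$. Let $d^j\in C_c^\infty(T/2,T)$, $j\in\N$, and assume that $R=\|X^0\|_\infty+\sum_j\|d^j\|_*$ is small, depending on $T$. Then the solution of \eqref{dir} with $d=\chi_T\bar z(\cdot,0)+\sum_jd^j$ solves \eqref{sys} for a control $u$ that vanishes for $t<T/4$ and satisfies $\|u\|_{W^{m,\rho}(-\infty,1)}\le C_TR$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. The linear part of $z$ is the time convolution of $u$ with a kernel bounded by $C\sigma^{-1/2}$ in $C[0,1]$. Its norm in $\E$ is thus at most $C\|u\|$. The claim follows from \eqref{duh} by contraction in $\E$.

2. Let $D\in C_c^\infty(0,1)$ and $\Gamma(\sigma)=e^{b\sigma}S_2(\sigma)1=2\sum_ne^{\lambda_{2,n}\sigma}e_{2,n}$. The series shows that $\|\Gamma(\sigma)\|_{C^1}\le C\sigma^{-1/2}$ and $\|\Gamma'(\sigma)\|_{C^1}\le C\sigma^{-3/2}$. The solution of the linear $z$-equation with Dirichlet datum $D$ and zero initial state is
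\begin{align*}
v(t)&=D(t)+\int_0^1\Gamma(\sigma)(bD-D')(t-\sigma)\dd\sigma\\
&=(1-\Gamma(1))D(t)+b\int_0^1\Gamma(\sigma)D(t-\sigma)\dd\sigma+\int_0^1\Gamma'(\sigma)\big(D(t)-D(t-\sigma)\big)\dd\sigma .
\end{align*}
Together with the maximum principle, this gives $\|v\|_{\E\cap\E^1}\le C\|D\|_*$. By summation, the solution $v$ with datum $\sum_jd^j$ has norm at most $CR$ in $\E\cap\E^1$.

The function $\zeta=z-\chi_T\bar z$ vanishes for $t<T/4$ and satisfies
\[
\zeta(t)=v(t)+\int_0^te^{b\sigma}S_2(\sigma)\big[g(\zeta+\chi_T\bar z)-\chi_Tg(\bar z)-\chi_T'\bar z\big](t-\sigma)\dd\sigma .
\]
By parabolic smoothing, $\bar z$ is smooth for $t\ge T/8$, and its time derivatives up to order $m$ are bounded there by $C_TR$. The right-hand side is therefore a contraction on a ball of radius $C_TR$ in the space of elements of $\E$ vanishing for $t<T/4$. By uniqueness, its fixed point is $\zeta$. Now \eqref{duh} gives $\|\zeta\|_{\E^1}\le C_TR$, and $u=\partial_x\zeta(\cdot,0)$ is the required control.
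\end{proof}

\section{Pulse trains}\label{sec:pulse}

In this section we build a boundary datum whose net effect is that of a prescribed input acting on only one of the two equations \eqref{dir}.

\subsection{Boundary layer profiles}

Let $\mathcal V$ be the space of real functions $\varphi(t)=\int e^{\mathrm i\xi t}\hat\varphi(\xi)\dd\xi$ with $\hat\varphi\in C_c^\infty(\R\setminus\{0\})$. For $\varphi\in\mathcal V$, $c\in\R$ and $(t,x)\in\R\times[0,\infty)$, set
\[
Z_1^c(t,x)=\int \frac{e^{\mathrm i\xi t-x\sqrt{\mathrm i\xi-c}}}{\sqrt{\mathrm i\xi-c}}\,\hat\varphi(\xi)\dd\xi,\qquad
Z_2^c(t,x)=\int e^{\mathrm i\xi t-x\sqrt{\mathrm i\xi-c}}\,\hat\varphi(\xi)\dd\xi ,
\]
where the square root has positive real part. These are real Schwartz functions on $\R\times[0,\infty)$, and they depend smoothly on $c$ in that class. They satisfy
\[
\partial_tZ_i^c=\partial_{xx}Z_i^c+cZ_i^c,\qquad -\partial_xZ_1^c(t,0)=Z_2^c(t,0)=\varphi(t).
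\]
For $p_i<\infty$, define $Q_i(\varphi)=c_i\iint x^{i-1}(Z_i^0)^{p_i}\dd x\dd t$.

\begin{lemma}\label{lem:prof}
If $p_i<\infty$, there is $\varphi\in\mathcal V$ with $Q_i(\varphi)=\operatorname{sign}c_i$.
\end{lemma}

\begin{proof}
For even $p_i$, rescale any nonzero $\varphi$. For odd $p_i$, it suffices by homogeneity to show that $Q_i\not\equiv0$. Suppose that $Q_i\equiv0$ and fix $\varphi\neq0$. The function $G=x^{i-1}(Z_i^0)^{p_i-1}$ is nonnegative, integrable and nonzero. The derivative of $Q_i$ at $\varphi$ vanishes on $\mathcal V$, hence on its complexification. This gives
\[
\iint G(t,x)\,e^{\mathrm i\xi t-x\sqrt{\mathrm i\xi}}\dd x\dd t=0\qquad\text{for all }\xi\ne0 .
\]
Letting $\xi\to0$ yields $\iint G=0$, a contradiction.
\end{proof}

\subsection{Choice of the scales}

Our pulses have depth $\ell$, amplitude $\ell^\gamma$ and spacing $\ell^\beta$. Each leaves an impulse of order $\ell^{D_i}$ in equation $i$, where
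\[
D_1=p(\gamma+1)+3,\qquad D_2=q\gamma+4 .
\]
We say that $\theta>0$ is \emph{admissible for $i\in\{1,2\}$} if $p_i<\infty$ and there are $\gamma>0$ and $\beta\in(0,2)$ with
\begin{equation}\label{adm}
D_i<D_{3-i},\qquad \theta\le\frac{\gamma-\alpha-\beta/\rho}{D_i-\beta}.
\end{equation}
An admissible exponent is smaller than $1/p_i\le1/2$.

\begin{lemma}\label{lem:adm}
\begin{enumerate}
\item If $p<q$, every $\theta\in(0,1/p)$ is admissible for $1$.
\item If $q\le p$ and $q<\infty$, every $\theta\in(0,1/q)$ is admissible for $2$.
\item If $p<q<\infty$ and $\alpha(q-p)<p-1$, the number $\theta_*$ in \eqref{theta} lies in $(0,1/q)$, and every $\theta\in(0,\theta_*)$ is admissible for $2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For finite $p,q$ we have $D_1-D_2=p-1-\gamma(q-p)$. In the first two cases, let $\gamma\to\infty$. In the third, let $\gamma$ increase to $\gamma_*=(p-1)/(q-p)>\alpha$, and let $\beta$ tend to $0$ or to $2$. The quotient in \eqref{adm} tends to $(\gamma_*-\alpha)/(q\gamma_*+4)$ or to $(\gamma_*-2m-1)/(q\gamma_*+2)$. These are the two numbers in \eqref{theta}.
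\end{proof}

\subsection{Effect of a train on the modes}

\begin{lemma}\label{lem:train}
Let $\theta$ be admissible for $i$. There are $\kappa,C>0$ with the following property. Let $M,t_*\in(0,1]$, and let $H$ be a Lipschitz function with compact support in $(0,t_*)$ and $|H|,|H'|\le M$. If $p_i$ is even, assume that $c_iH\ge0$. Then there are smooth functions $d^\sharp$ and $X^\sharp$, whose time supports are compact in $\{H\ne0\}$, such that $X^\sharp$ satisfies the boundary conditions of \eqref{dir} with datum $d^\sharp$. Moreover, for $k=1,2$ and $R_k=(\partial_t-\partial_{xx}-a_k)X_k^\sharp$,
\begin{equation}\label{tr1}
\|d^\sharp\|_*+\|X^\sharp\|_\infty\le CM^\theta,\qquad \|R_k\|_\infty\le CM^2,\qquad \int|F_k(X_k^\sharp)|_k\dd t\le CM,
\end{equation}
and, for all $n\in\N$,
\begin{equation}\label{tr2}
\left|\int_0^{t_*}e^{\lambda_{k,n}(t_*-t)}\Big(\langle F_k(X_k^\sharp),e_{k,n}\rangle-\delta_{ik}H\Big)\dd t\right|\le C\omega_n^2M^{1+\kappa}.
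\end{equation}
\end{lemma}

\begin{proof}
Take $\gamma,\beta$ from \eqref{adm} and $\varphi$ from Lemma~\ref{lem:prof}. Define $\ell$ and $h$ by
\[
\ell^{D_i-\beta}=M,\qquad h=\ell^\beta,\qquad\text{so that }\ \ell^{D_i}=Mh .
\]
Let $J_j=[jh,(j+1)h]$, with midpoint $t_j$, and let $H_j$ be the value of least modulus taken by $H$ on $J_j$. Only $O(1/h)$ of these intervals meet the support of $H$. By the sign assumption, there is $A_j\in[-1,1]$ with $Q_i(\varphi)A_j^{p_i}=H_j/M$. Fix $\chi\in C_c^\infty(-\frac12,\frac12)$ equal to $1$ near $0$, and set
\begin{align*}
d^\sharp(t)&=\ell^\gamma\sum_jA_j\,\chi\Big(\frac{t-t_j}h\Big)\varphi\Big(\frac{t-t_j}{\ell^2}\Big),\\
X_k^\sharp(t,x)&=\ell^{\gamma+2-k}\sum_jA_j\,\chi\Big(\frac{t-t_j}h\Big)\chi(x)\,Z_k^{a_k\ell^2}\Big(\frac{t-t_j}{\ell^2},\frac x\ell\Big).
\end{align*}
The terms have disjoint supports, and $A_j=0$ unless $J_j\subset\{H\ne0\}$. The boundary conditions hold exactly.

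We have $\|d^\sharp\|_\infty+\|X^\sharp\|_\infty\le C\ell^\gamma$. Since $h\ge\ell^2$, we also have $\|d^\sharp\|_{W^{\nu,\rho}}\le C\ell^{\gamma-2\nu}(\ell^2/h)^{1/\rho}$ for $\nu=m,m+1$. By \eqref{split} and \eqref{adm},
\[
\|d^\sharp\|_*+\|X^\sharp\|_\infty\le C\ell^{\gamma-\alpha-\beta/\rho}\le CM^\theta .
\]
The cutoffs differ from $1$ only where $|t-t_j|/\ell^2\ge c\,\ell^{\beta-2}$ or $x/\ell\ge c/\ell$, for a fixed $c>0$. As $\beta<2$ and the profiles decay rapidly, every error due to the cutoffs is $O(\ell^N)$ for all $N$. This bounds $R_k$.

A change of variables gives $\int_{J_j}|F_k(X_k^\sharp)|_k\dd t\le C\ell^{D_k}$, the integral being zero if $p_k=\infty$. The sum over $j$ is at most $CM\ell^{D_k-D_i}$. This completes the proof of \eqref{tr1}. By \eqref{eig}, it also proves \eqref{tr2} for $k\ne i$.

Now let $k=i$ and $\lambda=\lambda_{i,n}$. If $A_j\neq0$, then $J_j\subset(0,t_*)$, and \eqref{eig} gives on $J_j$
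\[
\big|e^{\lambda(t_*-t)}e_{i,n}(x)-e^{\lambda(t_*-t_j)}x^{i-1}\big|\le C\omega_n^2(h+x)x^{i-1}.
\]
Furthermore, $F_i(X_i^\sharp)=c_i(X_i^\sharp)^{p_i}(1+O(\ell^\gamma))$, and $Z_i^{a_i\ell^2}=Z_i^0+O(\ell^2)$ in the Schwartz class. The same change of variables therefore gives
\[
\int_{J_j}e^{\lambda(t_*-t)}\langle F_i(X_i^\sharp),e_{i,n}\rangle\dd t
=\ell^{D_i}\Big(Q_i(\varphi)A_j^{p_i}e^{\lambda(t_*-t_j)}+O\big(\omega_n^2(\ell^\gamma+\ell+h)\big)\Big).
\]
The main term equals $hH_je^{\lambda(t_*-t_j)}$. It differs from $\int_{J_j}e^{\lambda(t_*-t)}H\dd t$ by $O(\omega_n^2Mh^2)$. This remains true when $A_j=0$, since then $|H|\le Mh$ on $J_j$. Summing over $j$ gives a total error $O(\omega_n^2M(\ell^\gamma+\ell+h))$, which proves \eqref{tr2}.
\end{proof}

\section{Null controllability}\label{sec:pos}

In this section, either the cascade is nonresonant and $\theta=1$, or it is resonant, (C1) or (C2) holds, and $\theta\in(0,\theta_*)$ is fixed. We first show that the state can be reduced superlinearly in a short time.

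\begin{lemma}\label{lem:step}
There are $\tau_*,\kappa,C>0$ with the following property. If $\tau\le\tau_*$, $0<M\le e^{-1/\tau}$ and $\|X^0\|_\infty\le Me^{-K/\tau}$, then for some $d\in C_c^\infty(0,\tau)$ the solution of \eqref{dir} on $[0,\tau]$ satisfies
\[
\|d\|_*+\|X\|_\infty\le CM^\theta,\qquad \|X(\tau)\|_\infty\le M^{1+\kappa}.
\]
\end{lemma}

\begin{proof}
\emph{Construction of $d$.} Take $d_1,d_2$ from Lemma~\ref{lem:lin}, so that $\|d_k\|_{C^{m+1}}\le M/2$. We write $d_k=d_0+H_k$, with $d_0$ chosen as follows. By Lemma~\ref{lem:adm}, one of these three cases occurs.
\begin{itemize}
\item The cascade is nonresonant. Take $d_0=d_1=d_2$.
\item The exponent $\theta$ is admissible for some $i$ with $p_i$ odd. Take $d_0=d_{3-i}$, so that $H_{3-i}=0$.
\item The exponent $\theta$ is admissible for both indices, $p$ and $q$ are even, and $c_1c_2>0$. Take $d_0=\min(d_1,d_2)$ if $c_1>0$, and $d_0=\max(d_1,d_2)$ if $c_1<0$. Then $c_kH_k\ge0$ for $k=1,2$.
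\end{itemize}
In all cases $H_1H_2=0$ and $|H_k|,|H_k'|\le M$. Apply Lemma~\ref{lem:train}, with $t_*=3\tau/4$, to each $H_k$ that is not identically zero. Denote by $d^\sharp$, $X^\sharp$ and $R_k$ the sums of the resulting functions. The trains have disjoint time supports. Hence \eqref{tr1} holds for the sums, and so does \eqref{tr2} with $H_k$ in place of $\delta_{ik}H$.

In the first two cases let $d^\flat=d_0$. In the third, let $d^\flat$ be a mollification of $d_0$ at scale $M^{1/(2m+2)}$, which is less than $\tau/16$ if $\tau_*$ is small. In that case $\|d^\flat\|_{C^{m+1}}\le CM^{1/2}$. So in all cases
\[
\|d^\flat\|_\infty\le M,\qquad \|d^\flat\|_*\le CM^\theta,\qquad \|d^\flat-d_0\|_\infty\le M^{1+1/(2m+2)}.
\]
Set $d=d^\flat+d^\sharp\in C_c^\infty(0,\tau/2)$. Then $\|d\|_*+\|X\|_\infty\le CM^\theta$.
\\[2mm]
\emph{The remainder.} Let $X^\flat$ solve the linear part of \eqref{dir} with data $X^0$ and $d^\flat$, so that $\|X^\flat\|_\infty\le CM$. The function $r=X-X^\flat-X^\sharp$ has zero initial and boundary data, and
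\[
(\partial_t-\partial_{xx}-a_k)r_k=F_k(X_k^\sharp)+G_k,\qquad G_k=F_k(X_k)-F_k(X_k^\sharp)-R_k .
\]
Since $F_k'(0)=0$ and $\theta\le1$, we have $|G_k|\le CM^\theta(M+|r_k|)$. By \eqref{weighted} and \eqref{tr1},
\[
\sup_t|r_k|_k\le CM+CM^\theta\sup_t|r_k|_k .
\]
For small $\tau_*$ the last term is absorbed, and we obtain
\begin{equation}\label{rem}
\sup_t|r_k|_k\le CM,\qquad \sup_t|G_k|_k\le CM^{1+\theta}.
\end{equation}
\emph{The final state.} We have $X^\sharp(t_*)=0$. The modal equations of $X^\flat+r$ give, with $\lambda=\lambda_{k,n}$,
\[
\langle X_k(t_*),e_{k,n}\rangle=e^{\lambda t_*}\langle X_k^0,e_{k,n}\rangle+\int_0^{t_*}e^{\lambda(t_*-t)}\Big(d^\flat+\langle F_k(X_k^\sharp)+G_k,e_{k,n}\rangle\Big)\dd t .
\]
By \eqref{tr2} and \eqref{rem}, the expression in parentheses can be replaced by $d_0+H_k=d_k$, up to an error $C\omega_n^2M^{1+2\kappa}$ in the integral, for some new $\kappa\in(0,1/2]$. Then \eqref{moment} yields
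\[
|\langle X_k(t_*),e_{k,n}\rangle|\le C\omega_n^2M^{1+2\kappa}.
\]
On $[\tau/2,\tau]$, the function $X_k$ solves a heat equation with a bounded potential and homogeneous boundary conditions. Hence $|X_k(t)|\le CS_k(t-\tau/2)|X_k(\tau/2)|$ pointwise. Since $|X_k(\tau/2)|_k\le CM$, estimate \eqref{smooth} gives $\|X_k(t)\|_\infty\le CM/\tau$ on $[t_*,\tau]$. Duhamel's formula on this interval and \eqref{smooth} now give
\[
\|X_k(\tau)\|_\infty\le CM^{1+2\kappa}\sum_n\omega_n^3e^{-\omega_n^2\tau/4}+C(M/\tau)^2\le C\tau^{-2}M^{1+2\kappa}.
\]
As $M\le e^{-1/\tau}$, the lemma follows for small $\tau_*$.
\end{proof}

\begin{theorem}\label{thm:pos}
Assume \eqref{alpha} and let $T>0$. If the cascade is nonresonant, then $\mathcal C_T(\delta)\le C_T\delta$ for small $\delta$. If it is resonant and {\rm(C1)} or {\rm(C2)} holds, then for every $\theta\in(0,\theta_*)$ we have $\mathcal C_T(\delta)\le C_{T,\theta}\,\delta^\theta$ for small $\delta$.
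\end{theorem}

\begin{proof}
We may assume that $T\le\tau_*$. Let $\|X^0\|_\infty\le\delta$. On $[0,T/2]$, apply the datum $\chi_T\bar z(\cdot,0)$ of Lemma~\ref{lem:reg}. Then $\|X(T/2)\|_\infty\le C_0\delta$. Put
\[
\varrho=1+\kappa/2,\qquad \tau_j=\tau_0\varrho^{-j},\qquad M_0=C_0\delta e^{K/\tau_0},\qquad M_j=M_0^{\varrho^j},
\]
with $\tau_0$ chosen so that $\sum_{j\ge0}\tau_j=T/2$. For small $\delta$, we have $M_0\le e^{-1/\tau_0}$ and $M_0^{\kappa/2}\le e^{-K\varrho/\tau_0}$. Raising these inequalities to the power $\varrho^j$ gives
\[
M_j\le e^{-1/\tau_j},\qquad M_j^{1+\kappa}\le M_{j+1}e^{-K/\tau_{j+1}} .
\]
Lemma~\ref{lem:step} can therefore be applied successively, with $(\tau,M)=(\tau_j,M_j)$, on consecutive intervals filling $[T/2,T)$. It provides data $d^j$ with
\[
\sum_j\|d^j\|_*\le C\sum_jM_j^\theta\le C_T\delta^\theta .
\]
On the $j$th interval $\|X\|_\infty\le CM_j^\theta$. Thus $X(t)\to0$ as $t\to T$, and $X$ extends by zero to a solution on $[0,1]$. By Lemma~\ref{lem:reg}, $X$ solves \eqref{sys} with a control of norm at most $C_T\delta^\theta$. This control vanishes outside $[T/4,T]$, so it belongs to $U_T$.
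\end{proof}

\section{Obstructions and optimality of the cost}\label{sec:neg}

We now assume resonance and fix $n_1,n_2$ with $\lambda=\lambda_{1,n_1}=\lambda_{2,n_2}$. Consider the initial state
\begin{equation}\label{datum}
X^0=(\varsigma\delta\, e_{1,n_1},0),\qquad \delta>0,\quad \varsigma\in\{-1,1\}.
\end{equation}
Suppose that $u\in U_T$ steers it to zero, and that $\delta$ and $\varepsilon=\|u\|$ are small. The datum $d=z(\cdot,0)$ cancels in the difference of the two equations \eqref{modes}. Hence
\begin{equation}\label{id}
\frac{\varsigma\delta}2+\int_0^Te^{-\lambda t}\Big(\langle f(y),e_{1,n_1}\rangle-\langle g(z),e_{2,n_2}\rangle\Big)\dd t=0 .
\end{equation}

\subsection{Drift of a lost mode}

Let $W_2$ solve $\partial_tW_2=\partial_{xx}W_2$ with $W_2(t,0)=d(t)$, $\partial_xW_2(t,1)=0$ and $W_2(0,\cdot)=0$. Set $W_1(t,x)=\int_x^1W_2(t,\xi)\dd\xi$. Both functions solve the heat equation, and the pair satisfies the boundary conditions of \eqref{dir}. Since $z_0=0$, Lemma~\ref{lem:reg} gives $|W_i|\le C\varepsilon$. With integrals over $(0,T)\times(0,1)$, put
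\[
I_1=\iint|W_1|^p,\qquad I_2=\iint x|W_2|^q .
\]
Every term with an infinite exponent is understood to be zero.

\begin{lemma}\label{lem:drift}
For $i=1,2$,
\begin{equation}\label{conc}
\iint x^i|W_i|^{p_i}\le\sqrt{6T}\,I_i .
\end{equation}
Moreover, for every $\eta>0$, if $T,\delta,\varepsilon$ are below a threshold depending on $\eta$, then
\begin{equation}\label{drift}
\left|\frac{\varsigma\delta}2+c_1\iint W_1^p-c_2\iint xW_2^q\right|\le\eta\,(\delta+I_1+I_2).
\end{equation}
\end{lemma}

\begin{proof}
The function $U=|W_i|^{p_i}$ is bounded, vanishes at $t=0$, and satisfies $\partial_tU\le\partial_{xx}U$ and $\partial_xU(t,1)=0$. Interior estimates give $|\partial_xU|\le C/x$. Integrating against $x^{i+1}$, we get
\[
\frac{\mathrm d}{\mathrm dt}\int_0^1x^{i+1}U\dd x\le i(i+1)\int_0^1x^{i-1}U\dd x-(i+1)U(t,1).
\]
Thus $\iint x^{i+1}U\le6TI_i$, and \eqref{conc} follows from the Cauchy--Schwarz inequality.

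Next, $X_i$ and $W_i$ have the same boundary data, so
\begin{equation}\label{diff}
X_i(t)-W_i(t)=S_i(t)X_i^0+\int_0^tS_i(\sigma)\big(a_iX_i+F_i(X_i)\big)(t-\sigma)\dd\sigma .
\end{equation}
By \eqref{weighted}, in the norm of $L^{p_i}(x^{i-1}\dd x\dd t)$ we have $\|X_i-W_i\|\le C\delta+CT\|X_i\|$. For small $T$, this gives
\[
\iint x^{i-1}|X_i-W_i|^{p_i}\le C(\delta^{p_i}+T^{p_i}I_i).
\]
By \eqref{apriori} and Young's inequality, for every $\eta'>0$,
\[
|F_i(X_i)-c_iW_i^{p_i}|\le\big(\eta'+C(\delta+\varepsilon)\big)|W_i|^{p_i}+C_{\eta'}|X_i-W_i|^{p_i}.
\]
Also, $|e^{-\lambda t}e_{i,n_i}(x)-x^{i-1}|\le C(T+x)x^{i-1}$ by \eqref{eig}. Combining these bounds with \eqref{conc}, we find
\[
\left|\int_0^Te^{-\lambda t}\langle F_i(X_i),e_{i,n_i}\rangle\dd t-c_i\iint x^{i-1}W_i^{p_i}\right|\le C\big(\eta'+\delta+\varepsilon+\sqrt T\big)I_i+C_{\eta'}(\delta^2+T^2I_i).
\]
Insert this in \eqref{id}, and choose first $\eta'$ and then the threshold.
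\end{proof}

\subsection{Comparison of the two nonlinear terms}

\begin{lemma}\label{lem:interp}
The following estimates hold, with constants independent of $T$.
\begin{enumerate}
\item If $q\le p$ and $q<\infty$, then $I_1\le C\sqrt T\,I_2$.
\item If $p<q<\infty$ and $\alpha(q-p)\ge p-1$, then $I_2\le C\varepsilon^{q-p}I_1$.
\item If $p<q<\infty$ and $\alpha(q-p)<p-1$, then $I_2\le\eta I_1+C_{\eta,\theta}\,\varepsilon^{1/\theta}$ for all $\eta>0$ and $\theta\in(\theta_*,1/q)$, with $\theta_*$ given by \eqref{theta}.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first item, use $|W_1|\le C$, Hardy's inequality and \eqref{conc}:
\[
I_1\le C\iint|W_1|^q\le C\iint x^q|W_2|^q\le C\iint x^2|W_2|^q\le C\sqrt T\,I_2 .
\]
Now let $p<q<\infty$, and write $\|\cdot\|_r$ for the norm of $L^r(-\infty,T)$. Extend $W_1,W_2$ by zero for $t<0$. Extend them across $x=1$ by odd and even reflection, respectively. They then solve the heat equation on $(-\infty,T)\times(0,2)$.

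For any solution $v$ on this set and $0<x\le1$, the interior estimates \cite[Section~2.3.3]{Eva} give
\[
|\partial_x^jv(t,x)|\le Cx^{-j-3}\int_{t-x^2}^t\int_{x/2}^{3x/2}|v| .
\]
With $\Sigma_x=(-\infty,T)\times(x/2,3x/2)$, the inequalities of H\"older and Young yield
\begin{equation}\label{int}
\|\partial_x^jv(\cdot,x)\|_r\le Cx^{-j-3/\sigma+2/r}\|v\|_{L^\sigma(\Sigma_x)},\qquad 1\le\sigma\le r\le\infty .
\end{equation}
We apply this to two functions. The first is $W_1$. The quantity $P(x)=\|W_1\|_{L^p(\Sigma_x)}$ satisfies
\[
P(x)^p\le2I_1,\qquad \int_0^1P(x)^p\,\frac{\mathrm dx}x\le CI_1 .
\]
The second is $\partial_x^{2m+1}W_2=\partial_t^m\partial_xW_2$. By \eqref{diff}, \eqref{duh} and Lemma~\ref{lem:reg}, the Neumann datum $\tilde u=\partial_xW_2(\cdot,0)$ has norm at most $C\varepsilon$ in $W^{m,\rho}(-\infty,T)$. The function $\partial_xW_2$ solves the heat equation with Dirichlet data $\tilde u$ and $0$. It is thus the time convolution of $\tilde u$ with a nonnegative kernel of mass at most one. Consequently, $\|\partial_x^{2m+1}W_2\|_{L^\rho(\Sigma_x)}\le C\varepsilon x^{1/\rho}$.

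Put $\nu=2m+2$ and $V=x^\nu\partial_x^\nu W_2=-x^\nu\partial_x^{\nu+1}W_1$. The two applications of \eqref{int} read
\begin{equation}\label{V}
\|V(\cdot,x)\|_{r_1}\le Cx^{-1-3/p+2/r_1}P(x)\quad(r_1\ge p),\qquad
\|V(\cdot,x)\|_{r_2}\le C\varepsilon x^{\alpha+2/r_2}\quad(r_2\ge\rho).
\end{equation}
At $x=1$, estimate \eqref{int} for $W_1$ and for $W_2$ gives $|\partial_x^jW_2(t,1)|\le C\min(I_1^{1/p},\varepsilon)$ for $j<\nu$. We apply $\nu$ times Hardy's inequality
\[
\int_0^1x^c|w|^q\dd x\le C\int_0^1x^{c+q}|w'|^q\dd x+C|w(1)|^q,\qquad c>-1,
\]
and obtain
\begin{equation}\label{hardy}
I_2\le C\int_0^1x\,\|V(\cdot,x)\|_q^q\dd x+C\min(I_1^{1/p},\varepsilon)^q .
\end{equation}

For the second item, take $r_1=p$ and $r_2=\infty$ in \eqref{V}. Then
\[
x\|V(\cdot,x)\|_q^q\le x\|V(\cdot,x)\|_p^p\,\|V(\cdot,x)\|_\infty^{q-p}\le C\varepsilon^{q-p}\,x^{\alpha(q-p)-(p-1)}\,\frac{P(x)^p}x .
\]
Since $\alpha(q-p)\ge p-1$, estimate \eqref{hardy} gives $I_2\le C\varepsilon^{q-p}I_1$.

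For the third item, define $\mu\in(0,1)$ and $r\ge q$ by
\[
\frac\mu p+(1-\mu)\theta=\frac1q,\qquad \frac1r=\min\Big\{\frac1q,\ \frac\mu p+\frac{1-\mu}\rho\Big\}.
\]
Choose $r_1\ge p$ and $r_2\ge\rho$ with $1/r=\mu/r_1+(1-\mu)/r_2$. As $T<1$, H\"older's inequality and \eqref{V} give
\[
\|V(\cdot,x)\|_q\le\|V(\cdot,x)\|_r\le CI_1^{\mu/p}\varepsilon^{1-\mu}x^{B},\qquad B=-\mu\Big(1+\frac3p\Big)+(1-\mu)\alpha+\frac2r .
\]
Substituting $\mu=(1/q-\theta)/(1/p-\theta)$ shows that $q(1-p\theta)(B+2/q)$ is the smaller of the two numbers
\[
\theta(pq+3q-4p)-\big(p-1-\alpha(q-p)\big),\qquad \theta(pq+q-2p)-\big(p-1-(2m+1)(q-p)\big).
\]
Both are positive, because $\theta>\theta_*$. Hence $x^{1+qB}$ is integrable, and \eqref{hardy} gives
\[
I_2\le C\,I_1^{q\mu/p}\,\big(\varepsilon^{1/\theta}\big)^{q(1-\mu)\theta}.
\]
The two exponents add up to $1$, and Young's inequality concludes the proof.
\end{proof}

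\subsection{Lower bounds}

\begin{theorem}\label{thm:neg}
Assume \eqref{res} and \eqref{alpha}. There are $\varepsilon_*>0$ and $\varsigma\in\{-1,1\}$ with the following property. Let $T,\delta\in(0,\varepsilon_*]$, and let $u\in U_T$ steer the state \eqref{datum} to zero at time $T$.
\begin{enumerate}
\item If neither {\rm(C1)} nor {\rm(C2)} holds, then $\|u\|>\varepsilon_*$.
\item Under {\rm(C1)}, $\|u\|\ge c\,\delta^{\theta_*}$.
\item Under {\rm(C2)}, $\|u\|\ge c_\theta\,\delta^\theta$ for every $\theta>\theta_*$.
\end{enumerate}
The constants $c,c_\theta>0$ do not depend on $T$, $\delta$ or $u$.
\end{theorem}

\begin{proof}
It suffices to consider $\varepsilon=\|u\|\le\varepsilon_*$. Under (C1), \eqref{id} and \eqref{apriori} give $\delta\le C(\delta+\varepsilon)^{\min(p,q)}$, which proves the second item. If $p=q=\infty$, then \eqref{id} is impossible. In the remaining cases $\min(p,q)$ is even. We use \eqref{drift} with $\eta$ small compared with $1$ and with the coefficients $|c_i|$ for which $p_i<\infty$.

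Suppose first that $q\le p$ and $q$ is even. Take $\varsigma=-\operatorname{sign}c_2$. Then \eqref{drift} gives $\delta+I_2\le CI_1$. For small $T$, this contradicts the first item of Lemma~\ref{lem:interp}.

Suppose next that $p<q$ and $p$ is even. Take $\varsigma=\operatorname{sign}c_1$. Then \eqref{drift} gives
\[
\frac\delta2+|c_1|I_1-\varsigma c_2\iint xW_2^q\le\eta(\delta+I_1+I_2).
\]
This is impossible if $q=\infty$, and also if $q$ is even and $c_1c_2<0$. Otherwise it implies
\[
\delta+I_1\le CI_2 .
\]
If $\alpha(q-p)\ge p-1$, this contradicts the second item of Lemma~\ref{lem:interp} for small $\varepsilon_*$. The only case left is (C2). There the third item of that lemma gives $\delta\le C_\theta\varepsilon^{1/\theta}$ for $\theta\in(\theta_*,1/q)$. The bound for larger $\theta$ follows, since $\delta\le1$.
\end{proof}

Theorem~\ref{thm:main} follows from Theorems~\ref{thm:pos} and~\ref{thm:neg}. In the examples below the cascade is resonant, $s\ne0$ is arbitrary, and $T$ is small.

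\begin{example}
Take two identical equations, so that $a=b$ and $f=g$. The cascade is STLNC if and only if $p$ is odd. Two Allen--Cahn equations, $f(r)=g(r)=-r^3$, thus form an STLNC cascade for all $(m,\rho)$ satisfying \eqref{alpha}, with cost $\delta^{1/3+o(1)}$. This holds even for $a\ge\pi^2/4$, when the linearization is not stabilizable.
\end{example}

\begin{example}
Let $f(r)=-r^2$ and $g(r)=-r^3$. Condition {\rm(C2)} reads $\alpha<1$, that is, $m=0$ and $2<\rho<\infty$. The cost is then $\delta^{2/(7\rho)+o(1)}$. The space $L^\infty$ is exactly critical, and there the cascade is not STLNC.
\end{example}

\begin{example}
Let $p=4$, $q=6$ and $s\,c_fc_g<0$. With either nonlinearity alone, the cascade is not STLNC. With both, it is STLNC in $L^\infty$, at cost $\delta^{1/22+o(1)}$, but it is not STLNC in $H_0^1$.
\end{example}

\begin{remark}
The two numbers in \eqref{theta} correspond to isolated pulses ($\beta\to0$) and to pulses that almost fill the time interval ($\beta\to2$). The second is the larger exactly when the first exceeds $1/\rho$.
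\end{remark}

\section{Conclusion}\label{sec:conc}

For the nonlinearities and control spaces considered here, the leading Taylor terms of $f$ and $g$ and the index $\alpha$ decide whether the modes lost by the collocated cascade can be recovered in small time. The orders $p,q$ and the pair $(m,\rho)$ then fix the exponent of the cost. Our obstructions concern short times and small controls only. We do not know in which obstructed cases local null controllability returns in large time. Nor do we know whether the bound $\mathcal C_T(\delta)\le C\delta^{\theta_*}$ holds without loss in the exponent.

\end{document}
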